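# Sharp error rates for Halton integration of likelihood functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard bound for quasi-Monte Carlo (QMC) integration of a likelihood with $m$ Halton points in dimension $p$ contains the factor $\log(m)^p$. We ask how much of this factor is really present. For a fixed non-constant integrand with Hölder continuous mixed derivatives, we show that the error has order $1/m$ if the gradient integrates to zero and order $\log(m)/m$ otherwise, in every dimension. For a likelihood integrated over a cube that is $\tau$ posterior standard deviations wide, the relative error is $O\{\tau^p\log\log(\tau)/m\}$, apart from a boundary term with an exponentially small coefficient. The order $\tau^p/m$ is always attained. The iterated logarithm can be dropped for most $\tau$, but a Gaussian example shows that it cannot be dropped for all. With $n$ observations and a cube shrinking around the mode, the rate $\log(m)^p\log(n)^{p/2}/m$ improves to $\log(n)^{p/2}\log\log\log(n)/m$. The proofs use linear forms in non-Archimedean logarithms.

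## 1 Introduction

Error bounds for QMC are usually calibrated to the worst function of bounded variation, while many of the functions integrated in statistics are smooth peaks. Let $l_n(\theta)$ be the sum of the log-prior and the log-likelihood of $n$ observations, and let $\Theta_n\subset\mathbb R^p$ be a cube containing the posterior mode. The QMC estimate of the normalizing constant is

$$
\int_{\Theta_n}\exp\{l_n(\theta)\}\,d\theta\approx\frac{\operatorname{vol}(\Theta_n)}{m}\sum_{i=0}^{m-1}\exp\{l_n(\theta_i)\},\tag{1}
$$

where the $\theta_i$ are Halton points rescaled to $\Theta_n$.

Tang (2025) studied (1) as $n$ and $m$ grow together. For fixed $p$ and a cube with side of order $\{\log(n)/n\}^{1/2}$, the relative error given there is $O\{\log(m)^p\log(n)^{p/2}/m\}$. The factor $\log(m)^p$ is what counts against QMC in the resulting comparison with Monte Carlo (MC). It comes from the star discrepancy of the Halton sequence, where it cannot be improved (Levin, 2016). Does a likelihood actually incur it?

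It does not. For a fixed smooth function, all interactions between coordinates together contribute $O(1/m)$. At most one power of $\log m$ survives, and its coefficient depends only on the values of the function on the boundary of the cube. As the peak narrows, a much smaller loss appears, equal at worst to the iterated logarithm of the inverse width. We show that this loss does occur. One consequence of the bounds is that, in fixed dimension, the Halton rule is asymptotically more accurate than MC whenever the relative root mean squared error of MC tends to zero.

Section 2 reviews the Halton sequence and earlier results. Section 3 gives the general bound, its consequences for fixed functions and for likelihoods, and the Gaussian example. Section 4 discusses what remains open. Appendices A and B contain the lemmas for the upper and lower bounds respectively.

## 2 Background

Throughout, $p\ge2$ is fixed and $b_1<\dots<b_p$ are the first $p$ primes. For an integer $i=\sum_{k\ge0}d_kb^k$ written in base $b$, let $\phi_b(i)=\sum_{k\ge0}d_kb^{-k-1}$. The Halton sequence is $x_i=(\phi_{b_1}(i),\dots,\phi_{b_p}(i))$ for $i\ge0$. The integration error for $f:[0,1]^p\to\mathbb R$ is $S_m(f)/m$, where

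$$
S_m(f)=\sum_{i=0}^{m-1}f(x_i)-m\int f .
$$

The Koksma–Hlawka inequality and the discrepancy bound of Halton (1960) give $S_m(f)=O\{\log(m)^p\}$. Levin (2018) proved that the $L_2$ discrepancy of the sequence has optimal order, which gives $S_m(f)=O\{\log(m)^{p/2}\}$ when the mixed derivatives of $f$ are square integrable. We know of no better general bound for this sequence, even for infinitely differentiable $f$.

Owen and Pan (2022) asked whether such powers of $\log m$ are ever seen for a fixed integrand. For any sequence, they showed that some $f$ with square integrable mixed derivatives has $|S_m(f)|>\log(m)^{(p-1)/2}/\log\log m$ infinitely often. They also found numerically that for Halton points and $f(y)=(y_1-\frac12)(y_2-\frac12)$, $|S_m(f)|$ stays at or below $1/4$ up to $m=2^{20}$. Corollary 1 below proves that it is bounded.

Bounded remainders are classical in two other settings. One is smooth periodic integrands along suitable Kronecker sequences (Niederreiter, 1978, Section 5). The other is the one-dimensional Halton sequence with smooth $f$ satisfying $f(0)=f(1)$ (Hellekalek and Larcher, 1989; Pagès, 1992). The basic unbounded example in one dimension is

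$$
T_b(m):=\sum_{i<m}\{\phi_b(i)-\tfrac12\}=-\sum_{k\ge1}\psi_b(m/b^k),\qquad 
\psi_b(z)=\int_0^z\Big(\frac{b-1}2-\lfloor b\{y\}\rfloor\Big)dy,\tag{2}
$$

where $\{y\}$ is the fractional part. The identity follows by summing each digit separately. The function $\psi_b$ is Lipschitz, has period 1, vanishes at the integers and is positive elsewhere. In particular $T_b(m)=O\{\log(2+m)\}$.

We use the Fourier system adapted to the sequence; see Hellekalek (2010). For $k\in\mathbb N_0^p$ let $Q_k=\prod_jb_j^{k_j}$. A *cell of level $k$* is a box $\prod_j[a_jb_j^{-k_j},(a_j+1)b_j^{-k_j})\subset[0,1)^p$ with integer $a_j$. By the Chinese remainder theorem, the indices $i$ for which $x_i$ lies in a given cell form one residue class modulo $Q_k$.

Write $e(z)=\exp(2\pi\mathrm iz)$. A *frequency* is a rational number $\xi=t/Q_k$ with $t\in\mathbb Z$. Let $\chi_\xi$ be the function that is constant on cells of level $k$ and satisfies $\chi_\xi(x_i)=e(i\xi)$, and put $\hat f(\xi)=\int f\overline{\chi_\xi}$. As $t$ runs modulo $Q_k$, these functions form an orthonormal basis of the step functions of level $k$. They factorize as

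$$
\chi_{t/Q_k}(y)=\prod_j\chi_{t_j/b_j^{k_j}}(y_j),\qquad\text{where } q_j=Q_k/b_j^{k_j},\quad t_jq_j\equiv t\pmod{b_j^{k_j}}.\tag{3}
$$

The one deep result we need is the following theorem of Yu (2007). Let $b$ be a prime and $v_b$ the associated valuation. Let $\rho_1,\dots,\rho_s$ be non-zero rationals, with the numerator and denominator of $\rho_j$ at most $A_j\ge3$ in absolute value. If $\nu\in\mathbb Z^s$ and $\prod_j\rho_j^{\nu_j}\ne1$, then

$$
v_b\Big(\prod_j\rho_j^{\nu_j}-1\Big)\le C(s,b)\log A_1\cdots\log A_s\,\log(2+|\nu|).\tag{4}
$$

Here and below, $|\cdot|$ is the maximum norm on integer vectors. The idea of applying (4) to the congruences in (3) is due to Levin (2018), who used it for moments of the discrepancy function.

## 3 Main results

### 3.1 Assumptions

Fix $0<\alpha\le1$. For $u\subset\{1,\dots,p\}$, let $\partial_uf$ be the derivative taken once in each variable of $u$. We call $f$ *smooth* if every $\partial_uf$ is $\alpha$-Hölder on $[0,1]^p$. Writing $[\cdot]_\alpha$ for the Hölder constant, set

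$$
\|f\|_0=\max_u\{\sup|\partial_uf|+[\partial_uf]_\alpha\},\qquad \|f\|_\ell=\sum_J\|f_J\|_0,\qquad \kappa_j(f)=\int\partial_jf .
$$

The sum is over the cells $J$ of level $\ell\in\mathbb N_0^p$, and $f_J$ is the restriction of $f$ to the closure of $J$, rescaled to the unit cube. A bump of height one and the size of a cell has $\|f\|_\ell$ of order one. For $\tau\ge1$ let $\ell(\tau)=(\lfloor\log_{b_j}\tau\rfloor)_{j\le p}$.

For likelihoods, $\Theta_n$ is a closed axis-parallel cube with side $\tau/\sqrt n$, where $\tau\ge3$ may depend on $n$.

**Assumption 1.** The function $l_n$ has a stationary point $\hat\theta_n\in\Theta_n$, and the eigenvalues of its negative Hessian are at least $\eta n>0$ on $\Theta_n$.

**Assumption 2.** The partial derivatives of $l_n$ of orders $2,\dots,p+1$ are continuous and bounded in absolute value by $Dn$ on $\Theta_n$.

These are the local curvature and derivative conditions of Tang (2025), with one more derivative. Our bounds are deterministic and hold for every data set that satisfies them. Let $R(n,m)$ be the absolute value of the relative error in (1). It excludes the posterior mass outside $\Theta_n$, which does not depend on the points used.

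The positive constants $c$ and $C$ may change between occurrences. They depend only on $p$ and $\alpha$, and also on $\eta$ and $D$ in statements about likelihoods.

### 3.2 A bound at every scale

**Theorem 1.** *There is a function $W:\mathbb N_0^p\to[1,\infty)$ such that for all smooth $f$, all $\ell$ and all $m\ge1$,*

$$
\Big|S_m(f)-\sum_{j=1}^p\kappa_j(f)\,T_{b_j}\big(\lfloor m/b_j^{\ell_j}\rfloor\big)\Big|\le C\min\{W(\ell),\log(2+m/Q_\ell)\}\,\|f\|_\ell .
$$

*It satisfies*

$$
W(\ell)\le C\log(2+|\ell|),\qquad \frac1{\log X}\int_1^XW(\ell(\tau))\frac{d\tau}\tau\le C\quad(X\ge3).\tag{5}
$$

A frequency $\xi$ near zero can contribute about $|\hat f(\xi)|/|\xi|$ to $S_m(f)$. The proof shows that this is small unless certain congruences have small solutions, and then uses (4) to show that small solutions are rare.

Given $\ell$, every frequency can be written uniquely as $\xi=t/Q_k$ with $k=\ell+r$, $r\in\mathbb N_0^p$, and $b_j\nmid t$ whenever $r_j\ge1$. We call $r$ the *depth* of $\xi$. Let $\Xi_\ell$ be the set of frequencies with $0<|\xi|<1/(2Q_\ell)$ whose reduced denominator has at least two distinct prime factors.

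With $q_j$ as in (3), consider the following condition on an integer $h\ge1$:

$$
\text{for each $j$ with $r_j>h$, some integer $a_j$ with $|a_j|\le2^h$ satisfies } a_jq_j\equiv t\pmod{b_j^{r_j-h}}.\tag{6}
$$

It holds for $h\ge|r|$, and it remains true when $h$ is increased. Let $h(\xi)$ be the least such $h$, and define the *height* of $\xi$ as $H(\xi)=\max\{h(\xi),\lceil\log_2|t|\rceil\}$. Let $\mathcal R_\ell(H)$ be the set of depths of those $\xi\in\Xi_\ell$ with $H(\xi)\le H$.

Finally, fix an infinitely differentiable even function $\omega:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals 1 on $[-\frac14,\frac14]$. Put

$$
\beta(\xi)=\frac{\omega(Q_\ell\xi)\hat f(\xi)}{e(\xi)-1}.
$$

*Proof of Theorem 1.* By Lemma 2, uniformly over integers $M\ge\log_2(2+m/Q_\ell)$,

$$
S_m(f)-\sum_j\kappa_j(f)T_{b_j}\big(\lfloor m/b_j^{\ell_j}\rfloor\big)=\sum_{\xi\in\Xi_\ell,\ |r|\le M}\beta(\xi)\{e(m\xi)-1\}+O(\|f\|_\ell).\tag{7}
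$$

By Lemma 4 there is a $\delta>0$ such that the frequencies of a given depth and of height $H$ contribute at most $C2^{-\delta H}\|f\|_\ell$ to $\sum|\beta(\xi)|$. The right side of (7) is therefore at most $CW(\ell)\|f\|_\ell$ in absolute value, where

$$
W(\ell)=1+\sum_{H\ge1}2^{-\delta H}\,\#\mathcal R_\ell(H).
$$

Lemma 5(b) also bounds it by $CM\|f\|_\ell$, and the least admissible $M$ gives the other term in the minimum. Parts (a) and (b) of Lemma 5 together give

$$
\#\mathcal R_\ell(H)\le CH^{p+2}\log(2+|\ell|),\tag{8}
$$

which proves the first bound in (5). Part (c) proves the second. ∎

### 3.3 Fixed integrands

**Corollary 1.** *Every smooth $f$ satisfies*

$$
S_m(f)=\sum_j\kappa_j(f)T_{b_j}(m)+O(\|f\|_0).
$$

*If $f$ is not constant, then*

$$
\begin{aligned}
&0<\limsup_{m\to\infty}|S_m(f)|<\infty&&\text{when }\textstyle\int\nabla f=0,\\
&0<\limsup_{m\to\infty}|S_m(f)|/\log m<\infty&&\text{when }\textstyle\int\nabla f\ne0 .
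\end{aligned}
$$

*Proof.* The expansion and both upper bounds follow from Theorem 1 with $\ell=0$. The Halton points are dense, so $S_{m+1}(f)-S_m(f)=f(x_m)-\int f$ does not tend to zero. This gives the first lower bound.

For the second we must rule out cancellation between bases. Suppose $\kappa_j(f)\ne0$. Let $b=b_j$, $N=b^K$ and $a=\sum_{0\le k<K/2}b^{2k}<N$. For each base $b'$ and each $k\ge1$, average

$$
\psi_{b'}\big((a+Nz)/b'^k\big)-\psi_{b'}\big(Nz/b'^k\big)
$$

over $z=0,\dots,N-1$. There are three cases.

- If $b'^k>N$, the average is $O(N/b'^k)$, because $\psi_{b'}$ is Lipschitz.
- If $b'^k\le N$ and $b'\ne b$, any $b'^k$ consecutive terms sum to zero, so the average is $O(b'^k/N)$.
- If $b'=b$ and $k\le K$, the average is $\psi_b(a/b^k)$.

By (2), the average of $S_{a+Nz}(f)-S_{Nz}(f)$ is $-\kappa_j(f)\sum_{k\le K}\psi_b(a/b^k)+O(\|f\|_0)$. For odd $k\le K$ the fractional part of $a/b^k$ lies in $[1/b,2/3]$, so the sum is at least $cK$. Hence $\max_{m\le b^{2K}}|S_m(f)|\ge c|\kappa_j(f)|K-C\|f\|_0$. ∎

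**Remark 3.1.** The gradient of $\{f(y)+f(\mathbf 1-y)\}/2$ integrates to zero. Pairing each Halton point with its reflection through the centre of the cube therefore gives error $O(1/m)$ for every smooth $f$, with no periodicity assumption.

**Remark 3.2.** The Hölder condition cannot be replaced by square integrability of the mixed derivatives. For $p\ge4$ this follows from the lower bound of Owen and Pan (2022) quoted in Section 2.

### 3.4 Likelihoods with growing sample size

Let $m_*=m/\tau^p$. This is the order of the number of points that fall in the bulk of the posterior. Let $d_n$ be $\sqrt n$ times the distance from $\hat\theta_n$ to the boundary of $\Theta_n$.

**Theorem 2.** *Under Assumptions 1 and 2, for all $m\ge1$,*

$$
R(n,m)\le C\,\frac{W(\ell(\tau))}{m_*}+C\tau\exp(-\eta d_n^2/2)\frac{\log(2+m)}m,\qquad W(\ell(\tau))\le C\log\log\tau.\tag{9}
$$

*The boundary term is absent if $l_n$ is symmetric about the centre of $\Theta_n$. In all cases,*

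$$
R(n,m)\le C\log(2+m_*)/m_* .\tag{10}
$$

*Conversely, if $\tau\ge C$, every interval in $[1,\infty)$ of length $3\tau^p$ contains at least $c\tau^p$ integers $m$ with $R(n,m)\ge c/m_*$.*

*Proof.* Let $f$ be $\exp\{l_n-l_n(\hat\theta_n)\}$ rescaled to the unit cube, so that $R(n,m)=|S_m(f)|/(m\int f)$. Take $\alpha=1$ and $\ell=\ell(\tau)$, so that $Q_\ell\asymp\tau^p$.

In the variable $z=\sqrt n(\theta-\hat\theta_n)$, the exponent lies between $-pD\|z\|_2^2/2$ and $-\eta\|z\|_2^2/2$. Its gradient has norm at most $pD\|z\|_2$, and its derivatives of orders $2,\dots,p+1$ are bounded by $D$. All $z$-derivatives of $f$ of order at most $p+1$ are therefore bounded by $C\exp(-\eta\|z\|_2^2/4)$.

In this variable the cells have sides between 1 and $b_p$, and the domain contains a unit cube with a vertex at the origin. Summing over cells, and integrating over the cube and over its faces, gives

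$$
\|f\|_\ell\le C,\qquad \int f\asymp\int f^2\asymp\tau^{-p},\qquad|\kappa_j(f)|\le C\tau^{1-p}\exp(-\eta d_n^2/2).\tag{11}
$$

In the symmetric case $\kappa_j(f)=0$. Theorem 1 now gives (9). It also gives (10), since $\tau^{1-p}\log(2+\tau^{p-1}m_*)\le\log(2+m_*)$.

For the converse, choose a cell $J$ of level $\ell$ whose closure contains the mode. Then $f\ge c_0$ on $J$ for a constant $c_0>0$. In any run of $3Q_\ell\le3\tau^p$ consecutive positive integers, the middle third contains an $i$ with $x_i\in J$. Let $A=\lfloor c_0/(4\int f)\rfloor$, so that $c\tau^p\le A\le Q_\ell/4$ for large $\tau$. Since $f\ge0$,

$$
S_{i+1+a}(f)-S_{i-a}(f)\ge c_0-(2a+1)\int f\ge c_0/2\qquad(0\le a<A).
$$

In each of these $A$ disjoint pairs, one term is at least $c_0/4$ in absolute value. ∎

By (5) and Markov's inequality, $W(\ell(\tau))\le C/\epsilon$ outside a set of $\tau$ of upper logarithmic density at most $\epsilon$. For most widths, then, the upper and lower bounds agree up to a constant and the boundary term.

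**Corollary 2.** *Let $\Theta_n=\hat\theta_n+[-\gamma_n,\gamma_n]^p$, where $\gamma_n^2=2a\log(n)/(\eta n)$ for a fixed $a>0$. Under Assumptions 1 and 2, as $n\to\infty$ and uniformly in $m\le\exp(n^a)$,*

$$
R(n,m)=O\Big\{\frac{\log(n)^{p/2}\log\log\log n}{m}\Big\}.
$$

*Proof.* Apply (9) with $\tau\asymp\log(n)^{1/2}$ and $\exp(-\eta d_n^2/2)=n^{-a}$. ∎

The next corollary compares the Halton error with the exact order of the MC error.

**Corollary 3.** *Let $R_{MC}(n,m)$ be the relative root mean squared error of (1) with independent uniform points. Under Assumptions 1 and 2, if $\tau\ge C$, then*

$$
R_{MC}(n,m)\asymp m_*^{-1/2},\qquad \frac{R(n,m)}{R_{MC}(n,m)}\le C\,\frac{\log(2+m_*)}{m_*^{1/2}} .
$$

*In particular, the ratio tends to zero whenever $R_{MC}(n,m)$ does.*

*Proof.* We have $mR_{MC}^2=\int f^2/(\int f)^2-1$. Now use (10) and (11). ∎

### 3.5 A Gaussian example attaining the iterated logarithm

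Consider $n$ observations from $N(\theta,I_p)$, with a uniform prior on $\Theta_n=[0,1]^p$ and sample mean $\mu\in\Theta_n$. Then $\tau=\sqrt n$, the integrand is proportional to $f(y)=\exp(-\tau^2\|y-\mu\|_2^2/2)$, and the assumptions hold with $\eta=D=1$.

**Theorem 3.** *For every $p\ge2$ there are sequences $n\to\infty$, $\mu\to(\frac12,\dots,\frac12)$ and $m\le n^{p/2}\log(n)^C$ along which*

$$
R(n,m)\ge c\,\frac{n^{p/2}\log\log n}{m}.
$$

Thus neither the iterated logarithm in (9) nor the logarithm in (10) can be replaced by a function of smaller order. The cause is arithmetic. The points near the peak in coordinates $2,\dots,p$ have indices in progressions with a common difference $q$. When $q-1$ is divisible by a high power of 2, errors from many binary scales can add up.

*Proof.* For large $K$, take $\tau$, $\ell$ and $\mu$ from (14) in Appendix B, and let $n=\tau^2$. Then $b_j^{\ell_j}\asymp\tau$ for every $j$, and $K\asymp\log(2+|\ell|)\asymp\log\log n$. As in (11), $\|f\|_\ell\le C$ and $\int f\asymp\tau^{-p}$. Also $|\kappa_j(f)|\le\exp(-\tau^2/32)$. It suffices to find $m$ in the stated range with $|S_m(f)|\ge cK$.

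For an integer $H_0\ge1$ to be fixed below, let

$$
U(m)=\sum_{\xi\in\Xi_\ell,\ H(\xi)\le H_0}\beta(\xi)e(m\xi).
$$

By Lemma 5(a) this is a finite sum, and its frequencies have a common denominator $N\le Q_\ell\exp(CH_0^2K)$. It is real and has mean zero over $1\le m\le N$. Let $M\to\infty$ in (7), and bound the frequencies of height above $H_0$ using Lemma 4 and (8). For $m\le N$ and $K$ large in terms of $H_0$, this gives

$$
|S_m(f)-\{U(m)-U(0)\}|\le C+C2^{-\delta H_0/2}K,\tag{12}
$$

with $C$ independent of $H_0$.

By Lemma 7, for each integer $r\in[K/3,2K/3]$ the frequency $\xi_r=2^{-r}/Q_\ell$ occurs in $U$, and $|\beta(\xi_r)|\ge c$. We add these contributions with a Riesz product, as in the classical proof of Sidon's theorem on lacunary series. Let $\mathcal I$ be the set of multiples of $H_0+2$ in $[K/3,2K/3]$, and put

$$
P(m)=\prod_{r\in\mathcal I}\big[1+\cos\{2\pi m\xi_r+\arg\beta(\xi_r)\}\big]\ge0 .
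$$

Its expansion has frequencies $\sum_r\epsilon_r\xi_r\in(-\frac12,\frac12)$, with $\epsilon_r\in\{-1,0,1\}$. Suppose at least two of the $\epsilon_r$ are non-zero, and let $r^*$ be the largest such index. The frequency is then $t/(2^{r^*}Q_\ell)$ with $t$ odd and $|t|>2^{H_0}$, so it does not occur in $U$. Consequently $P$ has mean one, and

$$
\max|U|\ge\frac1N\sum_{m=1}^NU(m)P(m)=\sum_{r\in\mathcal I}|\beta(\xi_r)|\ge\frac{cK}{H_0+2}.
$$

Since $U$ has mean zero, some $1\le m\le N$ has $|U(m)-U(0)|\ge\frac12\max|U|$. Now fix $H_0$ so large that the term $C2^{-\delta H_0/2}K$ in (12) is at most $cK/\{4(H_0+2)\}$. Then $|S_m(f)|$ is at least a constant multiple of $K$ for large $K$, and $N\le n^{p/2}\log(n)^C$. ∎

## 4 Discussion

For smooth integrands in fixed dimension, the power $\log(m)^p$ is absent from the Halton error. For a likelihood whose mode is well inside the cube, the relative error has order $1/m_*$, up to a factor that is bounded on average and at worst of order $\log\log\tau$. Three questions remain open.

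- **Constants and growing dimension.** Our constants are effectively computable, but they inherit the very large constant in (4). The results give no usable numerical error bounds and say nothing about $p\to\infty$.
- **An exactly centred mode.** The modes in Theorem 3 tend to the centre of the cube without equalling it. We have not shown that the factor $\log\log\log n$ is necessary for the exactly centred rule of Corollary 2. Our argument would need control of the 2-adic digits of $3^{-k}$ at positions proportional to $k$.
- **Intermediate smoothness.** The powers of $\log m$ disappear somewhere between square integrable and Hölder continuous mixed derivatives. It would be interesting to find the exact threshold.

## Appendix A: Technical lemmas for the upper bound

The first lemma is a rescaled form of the one-dimensional results cited in Section 2.

**Lemma 1.** *For a smooth $g:[0,1]\to\mathbb R$, the points $\phi_b(i)$ with $b\in\{b_1,\dots,b_p\}$, and any integer $s\ge0$,*

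$$
\big|S_m(g)-\{g(1)-g(0)\}T_b(\lfloor m/b^s\rfloor)\big|\le C\|g\|_s .
$$

*Proof.* First let $s=0$. By subtracting a linear function we may assume $\int g'=0$. The sum of $g(\phi_b(i))$ over a block $ab^k\le i<(a+1)b^k$ is $\Sigma(\phi_b(a))$, where $\Sigma(z)=\sum_{0\le d<b^k}g((d+z)/b^k)$.

We have $\int_0^1\Sigma=b^k\int g$. Also $|\Sigma'|\le b^{-\alpha k}[g']_\alpha$, because $\Sigma'$ is a Riemann sum for $\int g'=0$. The block therefore contributes at most $b^{-\alpha k}[g']_\alpha$ to $|S_m(g)|$. The range $0\le i<m$ splits into at most $b-1$ blocks for each $k$, which proves the case $s=0$.

For general $s$, let $m'=\lfloor m/b^s\rfloor$. Since $\phi_b(a+b^si)=\phi_b(a)+b^{-s}\phi_b(i)$ for $0\le a<b^s$, we have $S_{b^sm'}(g)=\sum_IS_{m'}(g_I)$, where $I$ runs over the intervals of level $s$. The remaining indices contribute at most $2\|g\|_s$. Apply the case $s=0$ to each $g_I$, and note that the differences $g_I(1)-g_I(0)$ sum to $g(1)-g(0)$. ∎

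**Lemma 2.** *Equation (7) holds for every integer $M\ge\log_2(2+m/Q_\ell)$, with an implied constant depending only on $p$ and $\alpha$.*

*Proof.* Write $Q=Q_\ell$. Let $\bar f_j(y_j)$ be the integral of $f$ over all variables except $y_j$, and let

$$
\tilde f=f-\sum_j\bar f_j+(p-1)\int f .
$$

Integrating out variables replaces each $f_J$ by an average of partial integrals of such functions, so it does not increase $\|\cdot\|_\ell$. Hence $\|\tilde f\|_\ell\le C\|f\|_\ell$, and the one-dimensional norm $\|\bar f_j\|_{\ell_j}$ is at most $\|f\|_\ell$. As $\bar f_j(1)-\bar f_j(0)=\kappa_j(f)$, Lemma 1 shows that the left side of (7) is $S_m(\tilde f)+O(\|f\|_\ell)$.

Let $g$ be obtained by averaging $\tilde f$ over the cells of level $\ell+(M,\dots,M)$. On a cell $J$ of level $\ell$ we have $|g-\tilde f|\le C2^{-M}\|\tilde f_J\|_0$, and $J$ contains at most $1+m/Q$ of the first $m$ points. Thus $S_m(\tilde f)=S_m(g)+O(\|f\|_\ell)$.

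By (3), $g=\sum'\hat f(\xi)\chi_\xi$. Here $\sum'$ runs over the frequencies $\xi\in(-\frac12,\frac12]$ with $|r|\le M$ whose reduced denominator has at least two distinct prime factors. For $i\in\mathbb Z$ define

$$
V(i)={\sum}'\frac{\hat f(\xi)}{e(\xi)-1}\,e(i\xi).
$$

Then $V(i+1)-V(i)$ is the periodic extension of $g(x_i)$. It follows that $S_m(g)=V(m)-V(0)$, and that

$$
|V(i+a)-V(i)|\le C(1+|a|/Q)\|f\|_\ell\qquad(i,a\in\mathbb Z).
$$

On $|\xi|\le\frac12$, expand $\omega(Q\xi)=\sum_{a\in\mathbb Z}w_ae(a\xi)$. The coefficients satisfy $\sum_aw_a=1$ and $|w_a|\le CQ^{-1}(1+|a|/Q)^{-3}$. Therefore

$$
V(i)=\sum_aw_aV(i+a)+O(\|f\|_\ell)=\sum_{\xi\in\Xi_\ell,\ |r|\le M}\beta(\xi)e(i\xi)+O(\|f\|_\ell).
$$

Taking $i=m$ and $i=0$ gives (7). ∎

**Lemma 3.** *Let $b$ be prime, $k\ge1$ and $b\nmid a$, and put $\Psi(y)=\int_0^y\overline{\chi_{a/b^k}}$. Then $\Psi(0)=\Psi(1)=0$ and $|\Psi|\le b^{1-k}$. For $0\le s<k$ and $0\le i<b^s$, the mean of $\Psi$ over $[\phi_b(i),\phi_b(i)+b^{-s})$ is*

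$$
\frac{b^{1-k}\,e(-ia/b^k)}{b^{k-s}\{1-e(-a/b^{k-s})\}}.\tag{13}
$$

*Proof.* Let $\zeta=e(-a/b)\ne1$. On the interval of level $k-1$ starting at $\phi_b(i)$, the integrand takes the values $e(-ia/b^k)\zeta^d$ for $d=0,\dots,b-1$, in that order. These sum to zero, so $\Psi$ vanishes at the multiples of $b^{1-k}$, and the first claims follow.

The identity $\sum_{d<b}d\zeta^d=b/(\zeta-1)$ gives (13) for $s=k-1$. For smaller $s$, average that formula over the indices $i+b^si'$ with $0\le i'<b^{k-1-s}$, using

$$
\sum_{i'}e(-i'a/b^{k-s})=\frac{1-\zeta}{1-e(-a/b^{k-s})}.\qquad∎
$$

**Lemma 4.** *There is a $\delta>0$, depending only on $p$ and $\alpha$, such that for every $r$ and $H$, the sum of $|\beta(\xi)|$ over the $\xi\in\Xi_\ell$ of depth $r$ and height $H$ is at most $C2^{-\delta H}\|f\|_\ell$.*

*Proof.* We first bound a single coefficient. Let $\xi=t/Q_{\ell+r}$ and $u=\{j:r_j\ge1\}$. On a cell of level $\ell$, rescaled to the unit cube, $\chi_\xi$ is a constant of modulus one times $\prod_{j\in u}\chi_{t_j/b_j^{r_j}}(y_j)$. Let $\Psi_j$ be the primitive in Lemma 3 for $t_j/b_j^{r_j}$. Integration by parts gives

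$$
|\hat f(\xi)|\le\frac1{Q_\ell}\sum_J\Big|\int\partial_uf_J(y)\prod_{j\in u}\Psi_j(y_j)\,dy\Big|\le\frac{C\|f\|_\ell}{Q_{\ell+r}} .
$$

Suppose $s=h(\xi)-1\ge1$. Since (6) fails for $s$, there is a $j$ with $r_j>s$ for which $t_j$ is at distance more than $2^s$ from $b_j^{r_j-s}\mathbb Z$. By (13), the mean of $\Psi_j$ on each interval of level $s$ is at most $b_j^{1-r_j}2^{-s}$ in modulus.

On each such interval, replace $y_j$ by the left endpoint in $\partial_uf_J$. This changes $\partial_uf_J$ by at most $2^{-\alpha s}\|f_J\|_0$. Integrating first in $y_j$ then improves the last display by a factor $C2^{-\alpha s}$. As $|e(\xi)-1|\ge4|\xi|$, in all cases

$$
|\beta(\xi)|\le C\,2^{-\alpha h(\xi)}\|f\|_\ell/|t| .
$$

We now sum over $t$. Since $0<|t|<Q_r/2$, the integer $t$ is determined by its residues modulo the $b_j^{r_j}$. Condition (6) leaves at most $(2^{h+1}+1)b_j^h$ choices for the $j$th residue. So at most $B^h$ values of $t$ have $h(\xi)\le h$, where $B=\prod_j(5b_j)$, and the sum of $1/|t|$ over these values is at most $Ch$.

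Put $\epsilon=1/(2\log_2B)$. The terms with $h(\xi)\ge\epsilon H$ contribute at most $C\|f\|_\ell\sum_{h\ge\epsilon H}h2^{-\alpha h}$. There are at most $B^{\epsilon H}=2^{H/2}$ other terms, and each has $|t|>2^{H-1}$. Both contributions decay exponentially in $H$. ∎

**Lemma 5.** *For all integers $H\ge1$ and all $M,Y\ge1$:*

*(a) every $r\in\mathcal R_\ell(H)$ satisfies $|r|\le CH^2\log(2+|\ell|)$;*

*(b) at most $CH^pM$ elements of $\mathcal R_\ell(H)$ satisfy $|r|\le M$;*

*(c) $\int_0^Y\#\mathcal R_{\ell(\exp y)}(H)\,dy\le CH^{2p+1}Y$.*

*Proof.* Let $\rho\ne0$ be a rational whose numerator and denominator are at most $4^H$ in absolute value, and let $\nu\in\mathbb Z^p$. By (4) there is a constant $C_0$ such that $\Lambda=\rho\prod_{j'\ne j}b_{j'}^{\nu_{j'}}$ either equals 1 or satisfies

$$
v_{b_j}(\Lambda-1)\le C_0H\log(2+|\nu|).
$$

Put $C_1=C_0+2$.

(a) Let $\xi=t/Q_k\in\Xi_\ell$ have depth $r$ and height at most $H$. If $r_j>H$, then $b_j\nmid t$, and (6) gives an $a_j$ with $0<|a_j|\le2^H$ and

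$$
v_{b_j}(a_jq_j/t-1)\ge r_j-H .
$$

We cannot have $a_jq_j=t$, since then $\xi=a_j/b_j^{k_j}\notin\Xi_\ell$. Hence

$$
|r|\le C_1H\log(2+|\ell|+|r|)\le C_1H\log(2+|\ell|)+C_1H|r|^{1/2}.
$$

The last term is at most $|r|/2+C_1^2H^2/2$, which proves (a).

For (b) and (c) we compare two frequencies. Let $t/Q_k\in\Xi_\ell$ and $t'/Q_{k'}\in\Xi_{\ell'}$ have depths $r,r'$ and heights at most $H$. We claim that

$$
\min(r_j,r_j')>C_1H\log(2+|k-k'|)\quad\Longrightarrow\quad|k_{j'}-k'_{j'}|\le2H\ \text{ for all }j'\ne j.\tag{$*$}
$$

Indeed, dividing the two congruences (6) shows that

$$
\Lambda=\frac{a_jt'}{a_j't}\prod_{j'\ne j}b_{j'}^{k_{j'}-k'_{j'}}
$$

has $v_{b_j}(\Lambda-1)\ge\min(r_j,r'_j)-H>C_0H\log(2+|k-k'|)$. So $\Lambda=1$. The numerator and denominator of the product are then at most $4^H$, which proves $(*)$.

(b) At most $\{1+C_1H\log(2+M)\}^p\le CH^pM$ depths have $|r|\le C_1H\log(2+M)$. Group the others according to an index $j$ with $r_j=|r|$. By $(*)$, two members of a group differ by at most $2H$ in every other coordinate. Each group therefore has at most $M(4H+1)^{p-1}$ members.

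(c) Fix $r$ and a $j$ with $r_j=|r|$. Let $\mathcal Y_r$ be the set of $y\in[0,Y]$ with $r\in\mathcal R_{\ell(\exp y)}(H)$, and let $\lambda=\frac15\exp\{|r|/(C_1H)\}$.

Suppose $y,y'\in\mathcal Y_r$ and $1\le|y-y'|<\lambda$. The corresponding levels satisfy $2+|k-k'|\le3+2|y-y'|<5\lambda$, so $(*)$ applies. Using any coordinate $j'\ne j$ gives $|y-y'|\le(2H+1)\log b_p$.

Thus $\mathcal Y_r$ meets each half-open interval of length $\lambda$ in a set of diameter at most $CH$, and its measure is at most $CH(1+Y/\lambda)$. By (a), it is empty unless $|r|\le CH^2\log(2+Y)$. Since $\sum_r\exp\{-|r|/(C_1H)\}\le CH^p$, summing over $r$ bounds the integral by

$$
CH\{H^{2p}\log(2+Y)^p+H^pY\}\le CH^{2p+1}Y.\qquad∎
$$

## Appendix B: Technical lemmas for the Gaussian example

**Lemma 6.** *For every large integer $K$ there are positive integers $\ell_2,\dots,\ell_p$ and $K_0$ such that*

$$
2^K\le\ell_2\le4^{K(p-1)},\qquad b_j^{-1}\le b_j^{\ell_j}/3^{\ell_2}\le b_j,\qquad K\le K_0\le CK,
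$$

*and such that the inverse of $q=\prod_{j\ge2}b_j^{\ell_j}$ modulo $2^{K_0+K}$ is $1+2^{K_0}v$, with $5v\equiv1\pmod{2^K}$.*

*Proof.* By Dirichlet's simultaneous approximation theorem there are integers $1\le\nu_2\le4^{K(p-2)}$ and $\nu_3,\dots,\nu_p$ with $|\nu_2\log3/\log b_j-\nu_j|\le4^{-K}$. They are positive for large $K$.

Let $q_0=\prod_{j\ge2}b_j^{2^K\nu_j}$ and $K_0=v_2(q_0-1)$. Then $K_0\ge K+2$, because $q_0$ is the $2^K$th power of an odd number, and $K_0\le CK$ by (4).

For all $a\ge0$ we have $v_2(q_0^{2^a}-1)=K_0+a$. So $q_0$ generates the group of the $2^K$ residues modulo $2^{K_0+K}$ that are congruent to 1 modulo $2^{K_0}$. Choose $1\le s\le2^K$ such that $q_0^s$ has the required inverse, and set $\ell_j=2^Ks\nu_j$. Then $|\ell_2\log3/\log b_j-\ell_j|\le1$, and the stated inequalities follow. ∎

With these integers, define

$$
\tau=2b_p3^{\ell_2},\qquad\ell_1=\lfloor\log_2\tau\rfloor,\qquad L=\ell_1-K_0,\qquad\mu=(\tfrac12+2^{-L-1},\tfrac12,\dots,\tfrac12).\tag{14}
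$$

Note that $L\ge2^K-CK\to\infty$, and that $c\tau\le b_j^{\ell_j}\le\tau/2$ for $j\ge2$.

**Lemma 7.** *Let $f(y)=\exp(-\tau^2\|y-\mu\|_2^2/2)$. For large $K$ and every integer $r\in[K/3,2K/3]$, the frequency $\xi_r=2^{-r}/Q_\ell$ lies in $\Xi_\ell$, has height 1, and satisfies $|\beta(\xi_r)|\ge c$.*

*Proof.* The frequency has $t=1$ and depth $(r,0,\dots,0)$, and its denominator is divisible by 6. Since $q\equiv1\pmod{2^r}$, condition (6) holds with $h=1$ and $a_1=1$. This proves the first two claims.

By (3), $\hat f(\xi_r)$ is a product of one-dimensional coefficients. For $j\ge2$ the base is odd, so $\frac12$ is the midpoint of an interval of level $\ell_j$. The $j$th factor of $\chi_{\xi_r}$ is therefore constant on $|y_j-\frac12|<1/\tau$. This range carries more than two thirds of the Gaussian mass, so the $j$th coefficient has modulus at least $c/\tau$.

For the first coordinate, let $g(y)=\exp\{-\tau^2(y-\mu_1)^2/2\}$ and $k=\ell_1+r$. By Lemma 6, $t_1=1+2^{K_0}v$ with $5v\equiv1\pmod{2^K}$, so

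$$
t_1/2^k=2^{-k}+v/2^{L+r}.
$$

The coefficient is $-\int g'\Psi$, where $\Psi$ is the primitive in Lemma 3 for $t_1/2^k$.

Take $s=\ell_1+\lceil r/2\rceil$. Then $s\ge L+r$ and $t_1\equiv1\pmod{2^{k-s}}$. By (13), the mean of $\Psi$ on any interval of level $s$ is

$$
\frac{2^{-k}}{\pi\mathrm i}\big\{\overline{\chi}+O(2^{-r/2})\big\},\qquad\chi=\chi_{v/2^{L+r}},
$$

where $\chi$ is constant on that interval. Replacing $\Psi$ by these means changes $\int g'\Psi$ by at most $2^{1-k-s}\int|g''|\le C2^{-k-r/2}$. Since $\int|g'|\le2$,

$$
2^k\,|\hat g(t_1/2^k)|=\frac1\pi\Big|\int g'\overline\chi\Big|+O(2^{-r/2}).
$$

The two intervals of level $L+r$ that meet at $\mu_1$ start at $\phi_2(1+2^{L+r}-2^{L+1})$ and at $\phi_2(1+2^L)=\mu_1$. On them $\chi$ takes values $z_-$ and $z_+$ with $z_+/z_-=e(3v/2^r)$. Each interval has length at least $2^{K/3}/\tau$, so the integral of $|g'|$ outside them tends to zero as $K\to\infty$. Hence, uniformly in $r$,

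$$
\int g'\overline\chi=\overline{z_-}-\overline{z_+}+o(1).
$$

Write $5v=1+2^rw$, so that $5\nmid w$. Then $3v/2^r=3w/5+o(1)$, and

$$
|z_+-z_-|\ge2\sin(\pi/5)-o(1)\ge1.
$$

So $|\hat g(t_1/2^k)|\ge2^{-k}/4$ for large $K$. Finally, $\omega(Q_\ell\xi_r)=1$ and $|e(\xi_r)-1|\le2\pi/(2^kq)$, which gives $|\beta(\xi_r)|\ge cq\tau^{1-p}\ge c$. ∎
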